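# Sharp Bounds for Federated Averaging on Logistic Regression and Quasi-Self-Concordant Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow, Yuan and Ma showed that iterate bias forces an error of order $K^{-1/3}R^{-2/3}$ on Federated Averaging (FedAvg) with $K$ local steps and $R$ rounds. Their hard instance has a jump in curvature, and they named logistic regression as a problem on which FedAvg might do better. We determine how much better it does. For quasi-self-concordant objectives, a class that includes logistic and softmax regression, we prove a lower bound for every constant step size and an upper bound that matches it up to absolute constants in all parameters. When $K$ is large, the bias term becomes $K^{-1/2}R^{-3/4}$ and no longer depends on the smoothness constant. In this regime, order $M^2$ rounds are necessary and sufficient for a linear speedup with $M$ clients, however much data they process and without strong convexity. An explicit logistic regression problem, started at the origin, attains the rate up to logarithmic factors. The upper bound rests on a new inequality for the Fenchel–Young gap between the clients' average iterate and their average gradient.

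## 1 Introduction

In homogeneous federated learning, $M$ clients draw independent samples from one distribution and jointly minimize $F(x)=\mathbb E f(x;\xi)$. The standard method is Federated Averaging, or Local SGD (McMahan et al., 2017; Stich, 2019).

> **Algorithm 1 (FedAvg).** All clients start at $x_0$. In each of $R$ rounds, every client takes $K$ steps $x\leftarrow x-\eta\nabla f(x;\xi)$ with fresh samples. The server then replaces all $M$ iterates by their average.

Let $F$ be convex and $H$-smooth, let the gradient noise have size $\sigma$, and let $x_0$ be within distance $D$ of a minimizer. The error of FedAvg then has the form

$$\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\text{drift term}.$$

Adding clients does not reduce the drift term. Glasgow, Yuan and Ma (2022) identified this term exactly and traced it to *iterate bias*, the displacement of the mean of SGD from gradient descent. Their lower bound implies that, in the worst case, FedAvg is no better than the better of minibatch SGD and SGD on one client.

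They also proposed third-order smoothness as a way around this bound, with logistic regression as the motivating example. Under that assumption they bounded the squared gradient norm with a drift term of order $K^{-2/5}R^{-4/5}$. The known function-value bound under the same assumption still has order $K^{-1/3}R^{-2/3}$ (Yuan and Ma, 2020). Both decay more slowly in $K$ than the single-client rate $K^{-1/2}R^{-1/2}$, so neither shows a gain from collaboration when rounds are long. This raises a question:

*How far can the rate of FedAvg be improved on logistic regression?*

The logistic loss has a property stronger than third-order smoothness: its third derivative is bounded by a multiple $\alpha$ of its *second* derivative. This is called quasi-self-concordance (Bach, 2010). We find the exact rate of FedAvg under this property.

**Table 1: The drift term in function value for $\alpha$-quasi-self-concordant objectives.** Yuan and Ma's bound uses a small added ridge penalty, and its logarithmic factors are omitted.

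| Result | Drift term |
|---|---|
| Upper bound of Woodworth et al. (2020), sharp for $\alpha=\infty$ (Glasgow et al., 2022) | $\mathcal E_\infty:=\min\left\{\frac{\sigma D}{\sqrt{KR}},\ \frac{H^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}\right\}$ |
| Upper bound of Yuan and Ma (2020) | $\frac{(\alpha H)^{1/3}\sigma^{2/3}D^{5/3}}{K^{1/3}R^{2/3}}$ |
| **Our lower and upper bounds** (Theorems 1 and 3) | $\mathcal E:=\min\left\{\mathcal E_\infty,\ \frac{\alpha^{1/2}\sigma D^{3/2}}{K^{1/2}R^{3/4}},\ \frac{H^{1/5}\alpha^{2/5}\sigma^{4/5}D^{8/5}}{K^{2/5}R^{4/5}}\right\}$ |

Theorem 1 shows that no constant step size improves on $\mathcal E$. Theorem 2 shows that logistic regression itself is this hard, up to logarithmic factors. Theorem 3 shows that unmodified FedAvg attains $\mathcal E$.

### 1.1 Related Work

**FedAvg analysis.** Upper bounds for smooth convex objectives are due to Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020). The closest work to ours is Glasgow et al. (2022). We build on their notion of iterate bias and their $\log\cosh$ example, and on the three-coordinate construction of Woodworth et al. (2020). Patel et al. (2024, 2026) sharpen the theory for heterogeneous clients. Under strong convexity, a number of rounds independent of the sample size is known to suffice, with bounds that depend on the condition number (Zhang et al., 2013; Spiridonoff et al., 2021).

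**Logistic regression.** Bach (2014) used quasi-self-concordance to compare the time average of SGD's gradients with the gradient at its average iterate. Our Lemma 1 is in the same spirit, but bounds a duality gap instead of a norm. This lets it control function values with no lower bound on the curvature. Crawshaw et al. (2025) study deterministic local gradient descent on separable heterogeneous data, where there is no sampling noise.

**Other algorithms.** Woodworth et al. (2021) determined the min-max rate over all algorithms for smooth convex objectives, up to logarithms. Bullins et al. (2021) designed a distributed Newton method for quasi-self-concordant objectives, using Hessian-vector products. Dahan et al. (2026) obtain a drift term of order $K^{-1/2}R^{-1}$ for smooth sample losses, using variance reduction with two gradient evaluations per sample. Our results concern FedAvg itself.

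### 1.2 Organization and Notation

Section 2 gives the assumptions and main ideas. Section 3 states the lower bounds and Section 4 the upper bounds. The appendices contain all proofs.

Let $T=KR$. We index steps by $t=rK+k$ with $0\le k<K$. Client $m$ has iterate $x_{m,t}$, and $\bar x_t$ is the average over clients. The *two outputs* of FedAvg are the final iterate $\bar x_T$ and the averaged iterate $\hat x=\frac1T\sum_{t=1}^T\bar x_t$. The *error* of an output $x$ is $\mathbb EF(x)-F(x^\star)$.

Norms are Euclidean, and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O,\Omega,\Theta$ hide only such constants.

## 2 Setup and Technical Overview: From Iterate Bias to the Averaging Gap

**Assumption 1.** $F$ is convex and $H$-smooth, and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le D$. Stochastic gradients are unbiased, and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^4\le\sigma^4$ for all $x$.

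**Assumption 2 (Quasi-self-concordance).** $F$ is $C^3$, and for all $x,u,w$,

$$|\nabla^3F(x)[w,u,u]|\le\alpha\|w\|\,\nabla^2F(x)[u,u].$$

Integrating Assumption 2 along a segment gives

$$e^{-\alpha\|w\|}\nabla^2F(x)\preceq\nabla^2F(x+w)\preceq e^{\alpha\|w\|}\nabla^2F(x).\tag{1}$$

By *logistic regression* we mean $f(x;\xi)=\ell(\langle\xi,x\rangle)$ with $\ell(u)=\log(1+e^{-u})$ and $\|\xi\|\le1$. Here $\xi$ is the feature vector multiplied by its $\pm1$ label. Since $|\ell'|\le1$ and $|\ell'''|\le\ell''\le\frac14$, one can take $H=\frac14$, $\sigma=2$ and $\alpha=1$.

Both of our bounds are governed by the increasing function

$$\Phi(\eta)=\eta\sigma^2\cdot\min\{1,\eta HK\}\cdot\min\{1,\alpha^2\eta^2\sigma^2K\}.$$

Define $\eta_*$ by $\Phi(\eta_*)=D^2/(\eta_*T)$. The function $\Phi$ is a minimum of four monomials. Solving for each of them gives the four terms of $\mathcal E$ in Table 1, so

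$$\Phi(\eta_*)=\frac{D^2}{\eta_*T}=\mathcal E.\tag{2}$$

### 2.1 The Bias Under Quasi-Self-Concordance

A heuristic calculation explains $\Phi$. Consider a direction with curvature $a$ at the optimum. During a round, the clients spread out to variance $s^2\approx\eta^2\sigma^2\min\{K,1/(\eta a)\}$.

A third derivative of size $\alpha a$ changes their mean gradient by about $\alpha as^2$. This moves the equilibrium by $\alpha s^2$, at a cost of $a\alpha^2s^4$. The cost is largest at $a\approx\min\{H,1/(\eta K)\}$, where it equals $\Phi(\eta)$ if $\alpha s\le1$.

For long rounds, the worst direction is therefore nearly flat. Third-order smoothness allows a large third derivative in such a direction, whereas Assumption 2 does not.

### 2.2 The Averaging Gap

To make this picture rigorous in any dimension, we measure how far the mean gradient is from being a gradient at the mean.

**Definition 1.** Let $X$ be a random vector with finitely many values. Put $\bar x=\mathbb EX$ and $\bar g=\mathbb E\nabla F(X)$. The *averaging gap* of $X$ is

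$$\Gamma(X)=\sup_u\ \{F(\bar x)+\langle\bar g,u-\bar x\rangle-F(u)\}.$$

Write $P(x,y)=\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge0$.

**Lemma 1.** *Let $X',X''$ be independent copies of $X$. If $F$ is convex and differentiable, then $\Gamma(X)\le\mathbb EP(X,X')$. If Assumption 2 also holds, then*

$$\Gamma(X)\le C\alpha^2\,\mathbb E\big[\|X-X''\|^2\,P(X,X')\big].$$

The quantity $P$ is also the rate at which gradient steps pull two clients together. Its total over a round is thus limited by the amount of noise that pushed them apart.

**Lemma 2.** *Under Assumption 1, run independent SGD trajectories $x_{i,k}$ from a common point with $\eta\le1/H$. For any indices $i,j,l$ and any $n\ge0$,*

$$\mathbb E\|x_{i,n}-x_{j,n}\|^2+\eta\sum_{k<n}\mathbb EP(x_{i,k},x_{j,k})\le2n\eta^2\sigma^2,$$

$$\mathbb E\big[\|x_{i,n}-x_{l,n}\|^2\|x_{i,n}-x_{j,n}\|^2\big]+\eta\sum_{k<n}\mathbb E\big[\|x_{i,k}-x_{l,k}\|^2P(x_{i,k},x_{j,k})\big]\le32n^2\eta^4\sigma^4.$$

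## 3 Lower Bound Results

**Theorem 1 (Quasi-self-concordant objectives).** *Fix $K\ge2$, $M,R\ge1$ and $H,\sigma,\alpha,D>0$. There is a problem in dimension at most three, satisfying Assumptions 1 and 2, on which both outputs of FedAvg with any step size $\eta\ge0$ have error*

$$\Omega\left(\min\left\{HD^2,\ \frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\mathcal E\right\}\right).$$

In this problem every sample loss is convex and $H$-smooth, with an $\alpha H$-Lipschitz Hessian. It therefore also satisfies the third-order assumptions of Glasgow et al. (2022).

For logistic regression the relevant drift term is

$$\varepsilon=\min\left\{\frac{D}{\sqrt{KR}},\ \frac{D^{3/2}}{K^{1/2}R^{3/4}},\ \frac{D^{8/5}}{K^{2/5}R^{4/5}}\right\}.$$

**Theorem 2 (Logistic regression).** *There is an absolute constant $C_0$ with the following property. Fix $K\ge2$ and $M,R\ge1$, put $L=C_0\log(KR)$, and let $L^{20}\le D\le\sqrt{KR}$. There is a logistic regression problem with finitely supported data and $\|x^\star\|\le D$ on which both outputs of FedAvg, started at the origin with any $\eta\in[0,8]$, have error*

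$$\Omega\left(\frac{D}{\sqrt{MKR}}+\frac{\varepsilon}{L^{31}}\right).$$

The range $[0,8]$ is the usual stability range $[0,2/H]$. We have not optimized the powers of $L$.

### 3.1 Interpretation of Theorems 1 and 2

**Three regimes.** For logistic regression, the smallest term of $\varepsilon$ depends on $R$:

- If $R\le D^2$, FedAvg has the single-client rate.
- If $D^2\le R\le D^2K^2$, its drift term is $D^{3/2}K^{-1/2}R^{-3/4}$.
- If $R\ge D^2K^2$, its drift term is $D^{8/5}K^{-2/5}R^{-4/5}$.

The exponents of $K$ and $R$ in the last regime are those that Glasgow et al. obtained for gradient norms. They are thus the true exponents in function value for short rounds, and can be improved for long ones.

**Linear speedup.** Fix the other parameters and let $K$ be large. By Theorems 1 and 3, the worst-case error of FedAvg with a tuned step size is

$$\Theta\left(\frac{\sigma D}{\sqrt{KR}}\left[\frac1{\sqrt M}+\min\left\{1,\Big(\frac{\alpha^2D^2}{R}\Big)^{1/4}\right\}\right]\right).$$

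For large $M$, reaching the statistical rate $\sigma D/\sqrt{MKR}$ therefore takes $R=\Theta(\alpha^2D^2M^2)$ rounds. Under smoothness alone, no number of rounds independent of $K$ suffices.

**Comparison with baselines.** The better of accelerated minibatch SGD and accelerated single-client SGD is min-max optimal for smooth convex objectives, up to logarithms (Woodworth et al., 2021). On logistic regression its guarantee is $D/\sqrt{MKR}+\min\{D^2/R^2,D/\sqrt{KR}\}$. Plain FedAvg improves on this whenever $M\gg1$, $R\gg D^2$ and $K\gg R^{5/2}/D$.

### 3.2 Constructing the Lower Bounds from Iterate Bias

Theorem 1 uses a coordinate whose derivative is $a(x-\varphi(x))$, with $\varphi$ even, convex and nonnegative. The mean iterate then satisfies the exact recursion

$$m_{t+1}=(1-\eta a)m_t+\eta a\,\mathbb E\varphi(x_{1,t}),$$

whatever the value of $M$. Noise makes the last term large on a constant fraction of the steps.

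Theorem 2 faces an additional obstacle. The construction needs large noise in a direction of small curvature, but a sample near the decision boundary contributes both noise and curvature. We separate them by using confidently misclassified samples, whose loss is almost linear. A second coordinate keeps these samples misclassified at the optimum. Rare samples near the boundary supply the small, asymmetric curvature.

## 4 Upper Bounds for FedAvg Under Quasi-Self-Concordance

**Theorem 3.** *Under Assumptions 1 and 2, for $0<\eta\le1/(2H)$,*

$$\mathbb EF(\hat x)-F(x^\star)\le\frac{D^2}{2\eta KR}+\frac{\eta\sigma^2}{M}+C\,\Phi(\eta).$$

*In particular, $\eta=\min\big\{\frac1{2H},\frac{D\sqrt M}{\sigma\sqrt{KR}},\eta_*\big\}$ gives error*

$$O\left(\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\mathcal E\right).$$

The choice $\eta=0$ gives error at most $HD^2/2$. Theorem 1 is therefore matched for all values of the parameters.

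**Corollary 4.** *For logistic regression with $\|x_0-x^\star\|\le D\le\sqrt{KR}$, this step size gives $\mathbb EF(\hat x)-F(x^\star)=O(D/\sqrt{MKR}+\varepsilon)$.*

## 5 Conclusion

We determined the worst-case rate of constant-step FedAvg on quasi-self-concordant objectives up to constants, and on logistic regression up to logarithms. Iterate bias persists on these problems, but it is small enough that local steps and additional clients help at the same time. The upper bound concerns the averaged output, while the lower bounds cover the final iterate as well. Our logistic example relies on a misspecified model, and we leave the well-specified case open.

## Appendix A: Proofs of the Bounds on the Averaging Gap

### A.1 Proof of Lemma 1

Translations and subtraction of an affine function preserve $\Gamma$, $P$ and Assumption 2. We may therefore assume $\mathbb EX=0$, $F(0)=0$ and $\nabla F(0)=0$. Then $\Gamma(X)=F^*(\bar g)$, where the conjugate $F^*$ is convex and nonnegative. Put

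$$\beta(x)=F^*(\nabla F(x))=\langle\nabla F(x),x\rangle-F(x).$$

The Bregman divergence $B(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ is convex in $y$ and at most $P(x,y)$. Since $\beta(x)=B(0,x)$, Jensen's inequality gives

$$\Gamma(X)\le\mathbb E\beta(X),\qquad\beta(x)\le\mathbb EP(x,X').\tag{3}$$

This proves the first assertion.

For the second, replace $F$ by $F(\cdot/\alpha)$ and $X$ by $\alpha X$, so that $\alpha=1$. Let $v=\mathbb E\|X\|^2$. Since $\mathbb E\|x-X''\|^2=\|x\|^2+v$, by (3) it suffices to prove

$$\Gamma(X)\le C\,\mathbb E\big[(\|X\|^2+v)\beta(X)\big].\tag{4}$$

Let $A=\nabla^2F(0)$ and $r(x)=\nabla F(x)-Ax$. We have $\beta(x)=\int_0^1t\,\nabla^2F(tx)[x,x]\,dt$. Applying (1), and restricting the integral to $t\le1/\max\{1,\|x\|\}$ for the lower bound, we get

$$\frac{\|x\|_A^2}{6\max\{1,\|x\|^2\}}\le\beta(x)\le\tfrac12e^{\|x\|}\|x\|_A^2.\tag{5}$$

The next claim is the main step. The supremum defining $F^*$ may be approached far from the origin, where (1) gives no useful comparison with $A$.

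**Claim.** *If $s=\|x\|\le\frac1{10}$ and $|\theta|\le2$, then $F^*(\theta r(x))\le12s^2\|x\|_A^2$.*

*Proof.* Fix a direction $u$ and define

$$\psi(t)=F(tu),\qquad j(t)=B(tu+x,tu),\qquad A_t=\nabla^2F(tu).$$

Differentiation gives

$$j'(t)=\int_0^1\big(\nabla^2F(tu+\tau x)-A_t\big)[x,u]\,d\tau,$$

$$j''(t)=\big(\nabla^2F(tu+x)-A_t\big)[u,u]-\nabla^3F(tu)[x,u,u].$$

In particular $j'(0)=\langle r(x),u\rangle$.

By (1), the matrix $\nabla^2F(tu+\tau x)-A_t$ lies between $\pm(e^{\tau s}-1)A_t$. Hence $|j'|\le0.6\,s\|x\|_{A_t}\sqrt{\psi''}$ and $|j''|\le(e^s-1+s)\psi''$. Also by (1), $j\ge\frac12e^{-s}\|x\|_{A_t}^2\ge0.45\|x\|_{A_t}^2$. Thus, for all $t$,

$$(j')^2\le s^2j\,\psi'',\qquad|j''|\le\tfrac14\psi''.\tag{6}$$

Let $b=|j'(0)|$. We must bound $\sup_{t\ge0}\{2bt-\psi(t)\}$, and we may assume $b>0$. This concave function decreases where $\psi'>2b$, and $\psi\ge0$. It therefore suffices to bound $2bt$ for those $t$ with $\psi'(t)\le2b$.

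For such $t$, the second inequality in (6) gives $|j'-j'(0)|\le b/2$ on $[0,t]$. On this interval, then, $|j'|\ge b/2$ and $j\le j(0)+\frac32bt$. Integrating the first inequality in (6) yields

$$\tfrac14b^2t\le s^2\big(j(0)+\tfrac32bt\big)\cdot2b.$$

So $bt\le8s^2j(0)+12s^2bt$, which implies $bt\le10s^2j(0)$. Finally, $j(0)=F(x)\le0.6\|x\|_A^2$ by (1). Taking the supremum over $u$ proves the claim. ∎

We now prove (4). If $v\ge1/3200$, it follows from (3). Otherwise let $I$ be the indicator of $\|X\|\le1/40$. Markov's inequality gives $\mathbb EI\ge\frac12$. With $\mu=\mathbb E[X\mid I=1]$, we have

$$\bar g=\mathbb E\big[(1-I)\nabla F(X)+I\,(r(X)+A\mu)\big].$$

Convexity and nonnegativity of $F^*$ give

$$\Gamma(X)\le\mathbb E[(1-I)\beta(X)]+\tfrac12\mathbb E[I\,F^*(2r(X))]+\tfrac12F^*(2A\mu).$$

The first term is at most $1600\,\mathbb E[\|X\|^2\beta(X)]$. The second is at most $36\,\mathbb E[\|X\|^2\beta(X)]$, by the claim and (5).

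For the third term, write $2A\mu=\frac12\nabla F(4\mu)-\frac12r(4\mu)$ and note that $\|4\mu\|\le\frac1{10}$. The claim and (5) give

$$F^*(2A\mu)\le\tfrac12\beta(4\mu)+\tfrac12F^*(-r(4\mu))\le C\|\mu\|_A^2.$$

Since $\mathbb EX=0$, we have $\mu=-\mathbb E[(1-I)X]/\mathbb EI$. Jensen's inequality and (5) then give

$$\|\mu\|_A^2\le4\,\mathbb E[(1-I)\|X\|_A^2]\le C\,\mathbb E[\|X\|^2\beta(X)].$$

This proves (4). ∎

### A.2 Proof of Lemma 2

Condition on step $k$. Write the next differences as

$$x_{i,k+1}-x_{l,k+1}=y_1+e_1,\qquad x_{i,k+1}-x_{j,k+1}=y_2+e_2,$$

where $y_1,y_2$ are the differences after exact gradient steps. Each $e_p$ is centered, with $\mathbb E\|e_p\|^2\le2\eta^2\sigma^2$ and $\mathbb E\|e_p\|^4\le16\eta^4\sigma^4$.

Convexity and smoothness give $\|\nabla F(x)-\nabla F(y)\|^2\le HP(x,y)$. Since $\eta\le1/H$,

$$\|y_1\|^2\le\|x_{i,k}-x_{l,k}\|^2,\qquad\|y_2\|^2\le\|x_{i,k}-x_{j,k}\|^2-\eta P(x_{i,k},x_{j,k}).\tag{7}$$

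Summing $\mathbb E\|y_2+e_2\|^2\le\|y_2\|^2+2\eta^2\sigma^2$ over $k$ proves the first inequality.

For the second, put $Z_p=2\langle y_p,e_p\rangle+\|e_p\|^2$, so that $\|y_p+e_p\|^2=\|y_p\|^2+Z_p$. We have

$$\mathbb EZ_p\le2\eta^2\sigma^2,\qquad\mathbb EZ_p^2\le16\eta^2\sigma^2\|y_p\|^2+32\eta^4\sigma^4.$$

Using $Z_1Z_2\le\frac12(Z_1^2+Z_2^2)$, we obtain

$$\mathbb E\big[\|y_1+e_1\|^2\|y_2+e_2\|^2\big]\le\|y_1\|^2\|y_2\|^2+10\eta^2\sigma^2(\|y_1\|^2+\|y_2\|^2)+32\eta^4\sigma^4.$$

By (7) and the first inequality, the last two terms have total expectation at most $(40k+32)\eta^4\sigma^4$. Apply (7) to the first term and sum over $k$, using $\sum_{k<n}(40k+32)\le32n^2$. ∎

## Appendix B: Proof of Theorems 1 and 2: Lower Bounds for FedAvg

### B.1 Accumulation of Bias

For $K\ge2$ and $0<\lambda\le\frac12$, set

$$n=\min\{\lceil K/4\rceil,\lfloor1/(2\lambda)\rfloor\}.$$

Then $2\le2n\le K$ and $n\ge\frac14\min\{K,1/\lambda\}$. Call a step $t$ *good* if $(t\bmod K)\ge n$. If $t$ is good, the steps $t-n,\dots,t$ lie in one round.

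**Lemma 3.** *Let $b\ge0$ and $m_{t_1}\ge0$. Suppose that $m_{t+1}\ge(1-\lambda)m_t+\lambda b\,\mathbf 1\{t\text{ is good}\}$ for $t\ge t_1$. Then $m_t\ge0$ for $t\ge t_1$, and*

$$m_t\ge\frac b{32}\min\{1,\lambda(t-t_1)\}\qquad\text{for }t\ge t_1+2n.$$

*Proof.* Nonnegativity is immediate. Any $2n$ consecutive indices have distinct residues modulo $K$, so at least $n$ of them are good. Let $w=\min\{t-t_1,\lfloor1/\lambda\rfloor\}\ge2n$. At least $w/4$ of the $w$ indices preceding $t$ are good. When the recursion is unrolled, each contributes at least $\lambda b(1-\lambda)^{1/\lambda}\ge\lambda b/4$. Finally, $\lambda w\ge\frac12\min\{1,\lambda(t-t_1)\}$. ∎

### B.2 Proof of Theorem 1

We give one problem for the statistical term and one for the other two terms. Choosing the problem with the larger bound proves the theorem. In both, $\xi=\pm\sigma$ with equal probability.

**The statistical term.** Let $f(x;\xi)=\frac\mu2x^2+\xi x$ and $x_0=D$, where $\mu=\min\{H,\sigma/(D\sqrt{MT})\}$. Let $\bar\xi_t$ be the average noise at step $t$.

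By induction, each $\bar x_t$ has the form $wD-\sum_{\tau<T}c_\tau\bar\xi_\tau$, with deterministic coefficients satisfying $w+\mu\sum_\tau c_\tau=1$. The same holds for $\hat x$. By Cauchy–Schwarz, either output has second moment at least

$$w^2D^2+(1-w)^2\frac{\sigma^2}{\mu^2MT}\ge\frac{D^2}2.$$

Its error is therefore at least $\frac14\min\{HD^2,\sigma D/\sqrt{MT}\}$.

**The other two terms.** Let $\eta_0=\min\{3/H,\max\{\eta_*,1/(HT)\}\}$. By (2),

$$\frac{D^2}{\eta_0T}=\max\left\{\frac{HD^2}{3T},\ \min\{\mathcal E,HD^2\}\right\}.$$

It suffices to prove an error of $\Omega(D^2/(\eta_0T))$. Set

$$\mu=\frac1{2\eta_0T},\qquad a=\frac1{12}\min\left\{H,\frac1{\eta_0K}\right\},\qquad s=\eta_0\sigma\sqrt K,\qquad\alpha_0=\min\{\alpha,1/s\}.$$

Let $\varphi(x)=\frac2{\alpha_0}\log\cosh\frac{\alpha_0x}2$. Define $h$ by $h(0)=0$ and $h'(x)=a(x-\varphi(x))$. Then

$$h''(x)=\frac{2a}{1+e^{\alpha_0x}}\in(0,2a),\qquad|h'''|\le\alpha_0h''.$$

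Consider the sample loss

$$f(y,z,x;\xi)=\tfrac H2y^2+\tfrac\mu2z^2+h(x)+\xi x,$$

started at $(D/2,D/2,0)$. The objective is separable, $\mu\le H$, and the minimizer is the origin. Assumptions 1 and 2 therefore hold.

*Case 1: $\eta\le\eta_0$.* The $z$ coordinate is always at least $(1-\eta\mu)^TD/2\ge D/4$. The error is at least $D^2/(64\eta_0T)$.

*Case 2: $\eta>3/H$.* The $y$ coordinate equals $(-\rho)^tD/2$, where $\rho=\eta H-1>2$. Its final value has magnitude at least $D/2$. Its average has magnitude at least

$$\frac D2\cdot\frac{\rho(\rho^T-1)}{(1+\rho)T}\ge\frac D3.$$

The error is at least $HD^2/18\ge D^2/(18\eta_0T)$.

*Case 3: $\eta_0<\eta\le3/H$.* In this case $\eta_0\ge\eta_*$. Put $\lambda=\eta a\le\frac14$. Let $X_t$ be the $x$ coordinate of client 1, and let $m_t=\mathbb EX_t$. The clients are identically distributed, so averaging preserves this mean. Hence

$$m_0=0,\qquad m_{t+1}=(1-\lambda)m_t+\lambda\,\mathbb E\varphi(X_t).$$

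Fix a good $t$. From $X_{t-n}$, run a second trajectory for $n$ steps with independent noise, and let $\Delta$ be the difference of the two endpoints.

Each step multiplies the difference by a factor in $[1-2\lambda,1]$ and adds independent centered noise of variance $2\eta^2\sigma^2$. Since $(1-2\lambda)^{2n}\ge\frac1{16}$, we have $\mathbb E\Delta^2\ge n\eta^2\sigma^2/8$. Lemma 2, applied to the $2a$-smooth function $h$, gives $\mathbb E\Delta^4\le32n^2\eta^4\sigma^4$. The two endpoints have the same law, so Hölder's inequality yields

$$\mathbb E|X_t|\ge\tfrac12\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{2(\mathbb E\Delta^4)^{1/2}}\ge\frac{\eta\sigma\sqrt n}{256}\ge\frac s{512}.$$

The last step uses $\eta^2n\ge\frac14\min\{\eta^2K,\eta/a\}\ge\frac14\eta_0^2K$.

The function $\varphi$ is even and convex, and $\alpha_0s\le1$. Thus $\mathbb E\varphi(X_t)\ge\varphi(s/512)\ge c\alpha_0s^2$ for good $t$.

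Also $\lambda T\ge\frac1{12}\min\{\eta_0HT,R\}\ge\frac1{12}$. Lemma 3 gives $m_t\ge0$ for all $t$, and $m_t\ge c\alpha_0s^2$ for $t\ge\max\{2n,T/2\}$. These indices include $T$. Since $2n\le(T+3)/2$, there are at least $\max\{1,T/2-1\}\ge T/4$ of them. So the $x$ coordinate of either output has mean at least $c\alpha_0s^2$.

The function $h$ is increasing on $[0,\infty)$, and $h''\ge a/2$ on $[0,1/\alpha_0]$. By Jensen's inequality, the error is at least

$$c\,a\alpha_0^2s^4=\frac c{12}\Phi(\eta_0)\ge\frac c{12}\Phi(\eta_*)\ge\frac{c}{12}\cdot\frac{D^2}{\eta_0T}.\qquad∎$$

### B.3 A Two-Dimensional Logistic Block

Choose $C_0$ so that $L$ exceeds a sufficiently large absolute constant and $T\le e^{L/4}$. The constants $c,C$ below do not depend on $C_0$. Let

$$S(u)=\frac1{1+e^{-u}},\qquad G(x)=2\ell(x)+\ell(-x).$$

Then $G'=3S-2$, so $G$ is minimized at $x^\circ=\log2$.

For $0<\kappa\le L^{-3}$, a *block* has coordinates $w=(z,x)$ and the following samples.

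| Sample | $(1/L,0)$ | $(-1,1)$ | $(-1,-1)$ | $(0,1)$ | $(0,-1)$ |
|---|---|---|---|---|---|
| Probability | $\frac1{2L}$ | $\frac1{16L^2}$ | $\frac1{16L^2}$ | $2\kappa$ | $\kappa$ |

These probabilities sum to at most $1/L$. With the remaining probability, the sample is zero in these coordinates. The samples are rescaled to norm at most one in Section B.4.

**Lemma 4.** *Let $s^2=\min\{\eta^2K,\eta/\kappa\}$. Suppose that*

$$L^2\eta\le\kappa\le L^{-3},\qquad\eta\kappa s^2T\ge L^6.$$

*Then the block objective has a minimizer of norm at most $2L$. Both outputs of FedAvg, started at the origin with step size $\eta$, have error at least $c\kappa s^4/L^4$.*

*Proof.* The hypotheses give $\eta,\kappa,s\le1$ and

$$\eta\kappa s^2\ge1/T\ge e^{-L/4}.\tag{8}$$

We use (8) throughout to absorb terms of order $e^{-L}$.

**Step 1: The objective.** Since $\ell(-u)=u+\ell(u)$, the objective is, up to a constant, $F(w)=U(z)+\kappa G(x)+W(w)$, where

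$$U(z)=\frac{\ell(z/L)}{2L}+\frac z{8L^2},\qquad W(w)=\frac{\ell(z-x)+\ell(z+x)}{16L^2}.$$

The function $U+\kappa G$ is minimized at $w^\circ=(L\log3,\log2)$. The remainder $W$ is convex and nonnegative, with $\|\nabla W\|\le1$ everywhere.

Write $r=w-w^\circ$. On the ball $\|r\|\le\frac12$ we have $z-|x|\ge L$, so $W\le e^{-L}$ and $\|\nabla W\|\le e^{-L}$. On the same ball, the Hessian of $U+\kappa G$ is at least $c\kappa I$, because $\kappa\le L^{-3}$.

Directional derivatives of a convex function increase along rays. Hence

$$\langle\nabla F(w),r\rangle\ge(c\kappa-e^{-L})\|r\|\ge\tfrac c2\kappa\|r\|\qquad\text{for }\|r\|\ge\tfrac18.\tag{9}$$

Thus $F$ has a minimizer within $\frac18$ of $w^\circ$, and its norm is at most $2L$.

**Step 2: Confinement.** We use an exponential drift argument in the style of Hajek (1982). Let $\theta=16L$ and $V(w)=e^{\theta\|r\|}$.

For a stochastic gradient $g$, put $Y=\|r-\eta g\|-\|r\|$. Since $\|g\|\le2$, we have $|Y|\le2\eta$ and $|\theta Y|\le1$. Also

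$$Y\le-\eta\frac{\langle g,r\rangle}{\|r\|}+\frac{\eta^2\|g\|^2}{2\|r\|}.$$

If $\|r\|\ge\frac18$, then (9) and $\eta\le\kappa/L^2$ give

$$\mathbb Ee^{\theta Y}\le1-c\theta\eta\kappa+16\theta\eta^2+4\theta^2\eta^2\le1-\eta\kappa.$$

If $\|r\|<\frac18$, the next value of $V$ is at most $e^{2L+1}$. Averaging cannot increase $\mathbb EV$, because $V$ is convex and the clients are identically distributed.

The iterate $w_t$ of client 1 therefore satisfies $\mathbb EV(w_{t+1})\le(1-\eta\kappa)\mathbb EV(w_t)+e^{2L+1}$. By (8),

$$\mathbb EV(w_t)\le e^{32L^2-\eta\kappa t}+e^{3L}.$$

Jensen's inequality gives $\mathbb E\|r_t\|\le3L$ for all $t$. Let $t_0=\lceil32L^2/(\eta\kappa)\rceil$. Since $(1+\rho^2)e^{-\theta\rho}$ decreases in $\rho$, we also get

$$\mathbb E\big[(1+\|r_t\|^2)\mathbf 1\{\|r_t\|>\tfrac12\}\big]\le e^{-L}\qquad\text{for }t\ge t_0.\tag{10}$$

**Step 3: Spread.** Let $u_t$ be the second coordinate of $r_t$. Put $\lambda=\frac23\eta\kappa$, and take $n$ from Section B.1.

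When $\|r_t\|\le\frac12$, each of the samples $(-1,\pm1)$ has a gradient whose second coordinate has magnitude at least $\frac12$. By (10), for $t\ge t_0$ the second coordinate of the stochastic gradient has mean square at least $1/(64L^2)$.

Moreover, $uG'(x^\circ+u)\le\frac34u^2$, and (10) gives $\mathbb E|u_t\,\partial_xW(w_t)|\le2e^{-L}$. So if $t\ge t_0$ and steps $t,t+1$ lie in one round,

$$\mathbb Eu_{t+1}^2\ge(1-3\lambda)\mathbb Eu_t^2+\frac{\eta^2}{64L^2}-4\eta e^{-L}\ge(1-3\lambda)\mathbb Eu_t^2+\frac{\eta^2}{128L^2}.$$

We iterate this $n$ times, using $(1-3\lambda)^n\ge c$ and $\eta^2n\ge s^2/4$. This gives

$$\mathbb Eu_t^2\ge cs^2/L^2\qquad\text{for every good }t\ge t_1:=t_0+n.\tag{11}$$

**Step 4: Bias.** We have $G''(x^\circ)=\frac23$. On the interval $[x^\circ-\frac12,x^\circ+\frac12]\subset(0,\infty)$ we have $G'''=3S''\le-c$. Since $G'\le1$ everywhere,

$$G'(x^\circ+u)\le\tfrac23u-cu^2+C(1+u^2)\mathbf 1\{|u|>\tfrac12\}.$$

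Let $m_t=\mathbb Eu_t$. By (10) and (11), for $t\ge t_1$,

$$m_{t+1}\ge(1-\lambda)m_t+\lambda b\,\mathbf 1\{t\text{ is good}\}-\lambda\delta,$$

where $b=cs^2/L^2$ and $\delta=Ce^{-L}/\kappa$. Also $|m_{t_1}|\le1$ by (10). Lemma 3 therefore applies to the sequence $m_t+(1-\lambda)^{t-t_1}+\delta$. With (8), it yields

$$m_t\ge\frac b{32}-e^{-L}-\delta\ge\frac b{64}\qquad\text{for }t\ge t_2:=t_1+\lceil L/\lambda\rceil.$$

The second hypothesis gives $t_2/T\le CL^2/(\eta\kappa T)\le Cs^2/L^4\le\frac12$. Before step $t_2$ we have $m_t\ge-3L$. Hence the second coordinate of either output has mean at least

$$x^\circ+\frac b{128}-\frac{Cs^2}{L^3}\ge x^\circ+\frac b{256}.$$

Finally, $F(w)-\min F\ge F(w)-F(w^\circ)\ge\kappa(G(x)-G(x^\circ))-e^{-L}$. By Jensen's inequality the error is at least $c\kappa b^2-e^{-L}$. Since (8) gives $\kappa s^4\ge e^{-L/2}$, this is at least $c\kappa s^4/L^4$. ∎

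### B.4 Proof of Theorem 2

As before, it suffices to give one problem for each term.

**The drift term.** Let $\Phi_0(\eta)=\min\{\eta,\eta^3K,\eta^4K^2\}$, and define $\bar\eta$ by $\Phi_0(\bar\eta)=D^2/(\bar\eta T)$. As in (2), this common value is $\varepsilon$. Since $1\le D\le\sqrt T$, we have $T^{-1/2}\le\bar\eta\le1$ and $\varepsilon\le1$.

Let $J$ be the least integer with $2^J\bar\eta\ge8$. Then $J\le L/2$. For $0\le j<J$, put

$$\eta_j=\frac{2^j\bar\eta}{L^6},\qquad\kappa_j=\min\left\{L^{-3},\ \max\left\{2L^2\eta_j,\frac1{\eta_jK}\right\}\right\}.$$

The data distribution has three kinds of samples.

1. For each $j$, it contains a block with parameter $\kappa_j$ on its own two coordinates, with all sample vectors multiplied by $L^{-3}$.
2. On one further coordinate $y$, it contains the sample $2/D$ with probability $\varepsilon/24$ and the sample $-2/D$ with probability $\varepsilon/48$.
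3. The remaining probability, at least $1-J/L-\frac1{16}$, is placed on the zero vector.

All samples have norm at most one. The objective is a sum over the groups of coordinates, and FedAvg acts separately on each group. It suffices to find, for each $\eta$, one group with large error.

*Case 1: $\eta\le\bar\eta$.* The $y$ coordinate has objective $\frac\varepsilon{48}G(2y/D)$. Each step changes the mean of $2y/D$ by at most $\frac\varepsilon{16}\cdot\frac{4\eta}{D^2}\le\frac1{4T}$. For either output this mean is thus at most $\frac14<\log2$. By Jensen's inequality the error is $\Omega(\varepsilon)$.

*Case 2: $\bar\eta\le\eta\le8$.* Multiplying the samples by $L^{-3}$ is equivalent, after the change of variables $w\mapsto L^{-3}w$, to running the unscaled block with step size $\eta'=\eta/L^6$. Choose $j$ with $\eta'\in[\eta_j,2\eta_j]$. We check the hypotheses of Lemma 4.

Since $2L^2\eta_j\le16L^{-4}\le L^{-3}$, we have $L^2\eta'\le\kappa_j\le L^{-3}$. With $s^2=\min\{\eta'^2K,\eta'/\kappa_j\}$, the definition of $\kappa_j$ gives

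$$\kappa_js^4\ge\min\left\{\kappa_j\eta_j^4K^2,\frac{\eta_j^2}{\kappa_j}\right\}\ge\min\left\{\frac{\eta_j^4K^2}{L^3},\ \eta_j^3K,\ \frac{\eta_j}{2L^2}\right\}\ge\frac{\Phi_0(\eta_j)}{L^3}\ge\frac\varepsilon{L^{27}}.$$

Since $s\le1$, it follows that

$$\eta'\kappa_js^2T\ge\frac{\bar\eta\varepsilon T}{L^{33}}=\frac{D^2}{L^{33}}\ge L^6.$$

Lemma 4 gives error $\Omega(\varepsilon/L^{31})$.

It remains to bound $\|x^\star\|$. The verification above applies to every block $j$ with $\eta'=\eta_j$. Each scaled block therefore has a minimizer of norm at most $2L^4$. Hence $\|x^\star\|\le2L^4\sqrt J+\frac D2\log2\le D$.

**The statistical term.** We use a standard testing argument. Let $N=MT$, $d=\lceil D\sqrt N\rceil$ and $\vartheta=\min\{1,D/\sqrt d\}$. For each $i\le d$, give the samples $\pm e_i$ probabilities $S(\pm\vartheta)/d$.

The minimizer is $(\vartheta,\dots,\vartheta)$, which has norm at most $D$. Each nonpositive coordinate of an output adds at least $c\vartheta^2/d$ to its error.

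Flipping the sign of coordinate $i$ in every sample flips the sign of coordinate $i$ of either output. The KL divergence between the original and flipped laws of all $N$ samples is

$$\frac Nd\,\vartheta\tanh\frac\vartheta2\le\frac{ND^2}{2d^2}\le\frac12.$$

By Pinsker's inequality their total variation distance is at most $\frac12$. For the output coordinate $x_i$, this gives $\Pr(x_i>0)\le\Pr(x_i<0)+\frac12$, and so $\Pr(x_i\le0)\ge\frac14$.

Summing over $i$, the error is $\Omega(\vartheta^2)$. This is $\Omega(D/\sqrt N)$ because $1\le D\le\sqrt N$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 4: Upper Bounds for FedAvg

Let $\Gamma_t$ be the averaging gap of the uniform distribution on $x_{1,t},\dots,x_{M,t}$. Put $\bar g_t=\frac1M\sum_m\nabla F(x_{m,t})$ and $d_t=\bar x_{t+1}-\bar x_t$. Writing $\mathbb E_t$ for expectation given the past, we have

$$\mathbb E_td_t=-\eta\bar g_t,\qquad\mathbb E_t\|d_t\|^2\le\eta^2\|\bar g_t\|^2+\frac{\eta^2\sigma^2}M.$$

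Take $u=\bar x_t+(\bar g_t-\nabla F(\bar x_t))/H$ in Definition 1. Smoothness gives $\|\bar g_t-\nabla F(\bar x_t)\|^2\le2H\Gamma_t$. By smoothness again and Young's inequality,

$$\mathbb E_tF(\bar x_{t+1})\le F(\bar x_t)-\eta\|\bar g_t\|^2+H\,\mathbb E_t\|d_t\|^2+\Gamma_t.$$

Taking $u=x^\star$ in Definition 1 gives

$$F(\bar x_t)-F(x^\star)\le\langle\bar g_t,\bar x_t-x^\star\rangle+\Gamma_t=\frac{\|\bar x_t-x^\star\|^2-\mathbb E_t\|\bar x_{t+1}-x^\star\|^2+\mathbb E_t\|d_t\|^2}{2\eta}+\Gamma_t.$$

Add the two inequalities. Since $H+\frac1{2\eta}\le\frac1\eta$, the terms in $\|\bar g_t\|^2$ have a nonpositive sum. Summing over $t$ and using convexity, we obtain

$$\mathbb EF(\hat x)-F(x^\star)\le\frac{D^2}{2\eta T}+\frac{\eta\sigma^2}M+\frac2T\sum_{t<T}\mathbb E\Gamma_t.$$

Now fix a round and condition on its starting point. Lemma 2 bounds the sums involving $P$ directly. Together with $P(x,y)\le H\|x-y\|^2$, it also bounds each of their terms. Taking the better of the two bounds gives, for all clients $i,j,l$,

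$$\frac1K\sum_{k<K}\mathbb EP(x_{i,k},x_{j,k})\le2\eta\sigma^2\min\{1,\eta HK\},$$

$$\frac1K\sum_{k<K}\mathbb E\big[\|x_{i,k}-x_{l,k}\|^2P(x_{i,k},x_{j,k})\big]\le32\eta^3\sigma^4K\min\{1,\eta HK\}.$$

Average over $i,j,l$ and apply the two parts of Lemma 1. The mean of $\mathbb E\Gamma_t$ over the round is then at most $C\Phi(\eta)$. This proves the first assertion of Theorem 3. The second follows by substituting the stated step size, using (2) and the monotonicity of $\Phi$.

For Corollary 4, take $H=\frac14$, $\sigma=2$ and $\alpha=1$. Then $\mathcal E=O(\varepsilon)$. When $D^2\le KR$, each of the three terms defining $\varepsilon$ is at least $D^2/(KR)$, so the term $HD^2/(KR)$ is absorbed. ∎
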